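# Counting Maximum Likelihood Estimators for the Three-Parameter Weibull Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimization is used to fit the three-parameter Weibull distribution, although its likelihood has been conjectured to have at most two stationary points. For every large $N$ we construct a complete sample of size $N$ with at least $c\sqrt N$ global maximizers. Conversely, no complete sample has more than $N(\ln N)^C$ stationary points. This bound drops to $\sqrt N(\ln N)^C$ if the profile log-likelihood varies by at least $1/N$ where the fitted shape is at least 2. Our samples satisfy this condition, so the exponent $1/2$ is exact in that class. We also give lower bounds on the number of iterations of algorithm MLEW of Gourdin, Hansen and Jaumard, when its slope bounds come from the natural interval extension of the score.

**Key words:** Global optimization, maximum likelihood estimation, Weibull distribution, stationary points, lower bounds.

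## 1. Introduction

Fitting a Weibull distribution with unknown location is a nonconcave optimization problem. Gourdin, Hansen and Jaumard [3] project it on the location parameter and solve the resulting univariate problem by a branch-and-bound algorithm, MLEW. They prove that $O(1/\varepsilon)$ iterations give an $\varepsilon$-optimal value. They also give a stopping rule for the parameters, under the assumption that the optimum is unique.

Little is known about the number of optima. Rockette, Antle and Klimko [7] conjectured that there are at most two stationary points, and a heuristic version of MLEW rests on this conjecture [2]. Tzavelas [9] gives a rule for the parity of their number. Zhang and Shaby [10] prove uniqueness of the global maximizer in large samples from the generalized extreme value model. Their result covers, after reflection, Weibull populations with shape above 2. We have found in the literature neither a counterexample to the conjecture nor an upper bound polynomial in the sample size $N$.

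In this paper we prove three results for complete samples and large $N$.

(i) There can be $c\sqrt N$ global maximizers, or a single one at which the profile log-likelihood is flat to order $c\sqrt N$.

(ii) There are at most $(\ln N)^C\sqrt{N\min\{N,\ln(2+1/\Delta)\}}$ stationary points. Here $\Delta$ is the oscillation of the profile log-likelihood where the fitted shape is at least 2. Together with (i), this shows that among samples with $\Delta\ge1/N$ the largest numbers of stationary points, local maxima and global maxima are all $N^{1/2+o(1)}$.

(iii) With exact evaluations and natural interval bounds on the score, the exponent of $1/\varepsilon$ in the iteration bound of [3] cannot be lowered below $1/2$. Moreover, no exponent independent of the sample is valid for its parameter stopping rule.

Without a condition on $\Delta$, the order of the largest number of stationary points is left undetermined between $\sqrt N$ and $N(\ln N)^C$.

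Several ingredients have precedents. Likelihoods with arbitrarily many critical points occur for Gaussian mixtures [1]. Polyanskiy and Wu [5] count modes of mixtures by complex analysis. In our case the function is implicit, and most of the work lies in continuing it far enough. We discretize a logarithmic potential by the centroids of cells of equal mass, as in Totik [8]. The passage from (i) to (iii) is an instance of the cluster effect [4]. Standard facts on analytic functions and polynomials are taken from [6, 11].

Section 2 fixes the notation, and Section 3 gives estimates on the real line. The upper bound is proved in Section 4. The samples are constructed in Section 5 and applied to MLEW in Section 6.

## 2. Problem Statement

Let $x_1,\dots,x_N$ be observations, not all equal, with minimum $x_{\min}$. The log-likelihood is

$$L(u,v,w)=N\ln\frac wv-\frac1v\sum_j(x_j-u)^w+(w-1)\sum_j\ln(x_j-u),\tag{1}$$

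the last term being omitted when $w=1$. As in [3], $L^{**}(u)$ is the maximum of $L$ over $v>0$, $w\ge1$, attained at $\hat v(u),\hat w(u)$. We allow every $u\le x_{\min}$. The further constraint $u\ge0$ of [3] can only remove stationary points, and it holds at all the maximizers that we construct.

A *stationary point* is a solution of $\nabla L=0$ with $u<x_{\min}$ and $v,w>0$. We put

$$\Delta=\sup\{|L^{**}(u)-L^{**}(u')|:\ u,u'<x_{\min},\ \hat w(u)\ge2,\ \hat w(u')\ge2\}.$$

Write $x_j=x_0+\lambda y_j$ and $u=x_0-\lambda t$, with $\lambda>0$. Let $E$ denote the sample average, and let $E[g;A]=E[g1_A]$. Then $\max_vL=N(\ell-1-\ln\lambda)$, where

$$\ell(t,w)=\ln w-\ln E(y+t)^w+(w-1)E\ln(y+t).\tag{2}$$

This function is strictly concave in $w>0$ and tends to $-\infty$ at both ends. Its maximizer $w(t)$ and its maximum $P(t)$ are therefore real analytic. Stationary points of $L$ correspond bijectively to zeros of $P'$. The function $L^{**}$ corresponds to $P(t)$ where $w(t)\ge1$, and to $-\ln(Ey+t)$ elsewhere, including at $u=x_{\min}$.

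Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. We assume that $N$ exceeds an absolute constant, and we write $\Lambda=\ln N$.

## 3. Properties

In Sections 3 and 4 we normalize so that $\min y=0$ and $Ey=1$. Thus $y\le N$. For $t>0$ put $w=w(t)$, $\xi=1/w$, $\beta=w/(1+t)$ and

$$Z=w\ln\frac{y+t}{1+t},\qquad R=e^{-\xi Z},\qquad D=Z+w(R-1),\qquad S=Ee^Z,\qquad X=e^Z/S.$$

A star refers to the weighted average $E_*g=E[Xg]$. Let $T=1+\operatorname{Var}_*Z$. Differentiating (2) gives

$$E_*Z-EZ=1,\tag{3}$$

$$(1+t)P'=(w-1)ER-wE_*R=E(1-R)-(E_*D-ED),\tag{4}$$

$$(1+t)\ell_{tw}=ER-E_*R-\operatorname{Cov}_*(Z,R)\ge ER-E_*R>0,\qquad \ell_{ww}=-T/w^2.\tag{5}$$

The inequalities hold because $R$ decreases with $Z$. Hence $w(t)$ is increasing, as is known from [7]. By (3) the range of $Z$ is at least 1, so $w\ge t/\max y$. By (4), $w\le1$ implies $P'\le-1/(N+t)$.

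Suppose that $w\ge1$. Jensen's inequality gives $EZ\le0$, $S\ge1$ and $\ln S\le E_*Z$. By (3), $0\le\ln S\le E_*Z\le1$ and $EZ\ge-1$. It follows that

$$E[(1+e^Z)(1+|Z|)]\le C,\quad Z\le\Lambda+1,\quad T\asymp E[e^Z(1+Z^2)]\le C\Lambda,\quad \beta\le CN.\tag{6}$$

The last bound comes from the observation $y=0$, for which $|Z|\ge\beta$. As a function of $Z$, $D$ is convex, and

$$D\ge\tfrac13\xi|Z|\min(|Z|,w),\qquad D\le\xi Z^2\ \text{ if }|Z|\le w.\tag{7}$$

Put $t_1=\Lambda^{-10}$ and $t_2=\Lambda^5$. A point $t\le t_2$ is *low* if $|P'(t)|\le N^{-3}$ and $P''(t)\le N^{-3}$. It is *flat* if moreover $P''(t)\ge-N^{-3}$. Low points have $w>1$.

**PROPOSITION 1.** *Let $w\ge1$. If $t\ge100w$, then $P'(t)\le-2/(t(1+t))$. If $\Lambda\le t\le100w$, then $\max y\le C\Lambda$.*

*Proof.* In the first case $Z\ge-w/t\ge-0.01$. The weights $\pi=(X-1)(Z-\ln S)$ are nonnegative and have mean 1. As $\ln S\ge0$, the slope of $D$ between $\ln S$ and $Z$ is at least $D/Z$, read as 0 at $Z=0$. Thus $E_*D-ED\ge E[\pi D/Z]$.

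Where $Z<1/4$ we have $\pi\le0.7$ and $D/Z\ge-\xi/100$. Elsewhere $D/Z\ge\xi/10$. Hence $E_*D-ED\ge\xi/50\ge2/t$. Since $E(1/R)=1$ implies $ER\ge1$, the first claim follows from (4).

In the second case, (6) gives $\ln(1+(y-1)/(1+t))\le100(\Lambda+1)/t\le200$. Therefore $y-1\le C\Lambda$. □

In particular, zeros of $P'$ and flat points satisfy $t<100w$. Next let

$$\gamma(t)=w\,E\Big[\frac t{y+t};\ y<\frac1{100}\Big]\ge\frac wN.$$

**PROPOSITION 2.** *If $t\le t_1$ is low, then $\gamma(t)^2\le C\Lambda t$, and so $t\ge c/(N^2\Lambda)$. If also $w\ge3/2$, then $t\ge c/N$.*

*Proof.* We have $w|R-1|e^Z\le(1+e^Z)|Z|$, so $wE_*|R-1|\le C$. By (4), $(w-1)E(R-1)\le C$. As $w(1-R)\le Z$, we get $(w-1)E|R-1|\le C$.

Now $R\ge2$ when $y<1/100$. So $w\ge3/2$ implies $\gamma\le Ct$, which settles that case.

If $w<3/2$, then $(w-1)ER\le C$. Using $E_*R^2\le ER^2\le(2/t)ER$, we find

$$(1+t)^2\ell_{tt}=-(w-1)(ER^2+wE_*R^2)+w^2(E_*R)^2\ge-C/t.$$

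Also $(1+t)\ell_{tw}\ge ER-C$. Since $P''=\ell_{tt}+w^2\ell_{tw}^2/T\le1$, it follows that $(ER)^2\le C\Lambda/t$. Finally, $\gamma\le\frac32tER$. □

**PROPOSITION 3.** *If $t$ is flat and $w$ exceeds an absolute constant, then $E_*D^2\le C\xi^2$ and $ED\le C\xi$.*

*Proof.* Use the coordinates $\epsilon=1/(1+t)$ and $\beta$, in which $\ell=\ln\beta-\ln S+EZ+E\ln R$. Consider the line $((1+\theta)\epsilon,(1+b\theta)\beta)$. At $\theta=0$, the first two derivatives of $Z$ along it are $bZ-D$ and $K-2bD$, where $K=2D-w(1-R)^2$. With $g=E_*D-ED$, the second derivative of $\ell$ is

$$-b^2+2bg-\operatorname{Var}_*(D-bZ)-(E_*K-EK)+E(1-R)^2.$$

Its maximum over $b$ is $\epsilon^2d^2P/d\epsilon^2=(1+t)^2P''+2(1+t)P'$. By flatness and (6), this is $o(\xi^2)$. By (4), $g=E(1-R)+o(\xi)$. The maximizing $b$ therefore satisfies

$$(b-g)^2+\operatorname{Var}_*(D-bZ)+(E_*K-EK)\le3E(1-R)^2+\xi^2.\tag{8}$$

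We have $dK/dZ=2(1-R)^2$. So every term of

$$E_*K-EK=E[(X-1)(K(Z)-K(\ln S))]$$

is nonnegative. Let $|Z|\ge4$, so that $|X-1|\ge1/2$. Consider the interval of length $\frac12\min(|Z|,w)$ going from $Z$ towards 0. On it, $|1-R|$ is at least a fixed multiple of its value at $Z$. The corresponding term is thus at least $c\min(|Z|,w)(1-R)^2$.

For a large constant $A$ and $w\ge A$, this gives $E_*K-EK\ge4E[(1-R)^2;|Z|\ge A]$. Where $|Z|<A$ we have $|1-R|\le2A\xi$. Hence (8) yields $E(1-R)^2\le C\xi^2$, and then

$$|b|+|g|\le C\xi,\qquad \operatorname{Var}_*(D-bZ)\le C\xi^2.$$

By (6), half of the weighted mass lies in $|Z|\le C$, where $|D-bZ|\le C\xi$. So $E_*(D-bZ)^2\le C\xi^2$. By (7), for large $w$ every observation satisfies $D\ge2|bZ|$ or $D\le C\xi$. Thus $E_*D^2\le C\xi^2$, and $ED=E_*D-g\le C\xi$. □

## 4. An Upper Bound

### 4.1. Continuing the Profile to Complex Locations

Fix $t$ with $w\ge1$. Let $\Omega$ be an open subset of the Riemann sphere, symmetric about the real axis and disjoint from $[-\max y,0]$. For $\tau\in\Omega$ put

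$$Y=k(\tau)\ln\frac{y+\tau}{1+\tau},\qquad k(\tau)=\beta(1+\tau).$$

If $\Omega$ lies in the right half-plane, we also allow the choice $k(\tau)=w$. For complex $b$ put

$$\zeta=(1+b)Y-Z,\qquad \omega=\max_{0\le\theta\le1}|e^{\theta\zeta}-1|.$$

**PROPOSITION 4.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le1/2$, and suppose that for all $\tau\in\Omega$ and $|b|\le\eta$ the three quantities*

$$E[e^Z\omega],\qquad \frac{E[e^Z(1+Z^2)\omega]}T,\qquad \frac{E\big[|Y-Z|\,\big(1+e^Z(1+|Z|)(1+\omega)\big)\big]}{\eta T}\tag{9}$$

*are at most $c_0$. Then $P$ and $w(\tau)/k(\tau)$ extend analytically to $\Omega$, with $|w(\tau)/k(\tau)-1|\le\eta$ and*

$$|P'(\tau)|\le C(1+|k(\tau)|)/\min_j|y_j+\tau|.$$

*Proof.* Put $\bar Z=Z-E_*Z$. At location $\tau$ and shape $(1+b)k(\tau)$, equation (3) reads $\Phi=0$, where

$$\Phi=E[e^{Z+\zeta}(\bar Z+\zeta-E\zeta)].$$

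This vanishes at $\zeta=0$, and its linear part is $E[e^Z(\bar Z\zeta+\zeta-E\zeta)]$. The remainder has modulus at most

$$E[e^Z(2+|Z|)|\zeta|\omega]+E|\zeta|\,E[e^Z\omega].$$

Write $\zeta=bZ+(1+b)(Y-Z)$. The term $bZ$ contributes $bST$ to the linear part. By (6) and (9), $|\Phi-bST|\le Cc_0\eta T$.

For small $c_0$, Rouché's theorem gives a unique root $b(\tau)$ in $|b|<\eta$. It is simple, and hence analytic in $\tau$. For $\tau>0$ it is real by symmetry, so $(1+b)k=w(\tau)$. Moreover $|Ee^{Z+\zeta}-S|\le c_0$ and $E|e^{Z+\zeta}|\le C$. The continuation is

$$P=\ln\frac{(1+b)k}{1+\tau}-\ln Ee^{Z+\zeta}+E(Z+\zeta)-E\ln\frac{y+\tau}{1+\tau}.$$

The bound on $P'$ follows from the first form of (4). □

For $k=\beta(1+\tau)$ we shall use the formulas

$$Z=w\int_1^y\frac{dx}{x+t},\qquad D=w\int_1^y\frac{(x-1)\,dx}{(x+t)^2},\qquad Y-Z=\beta(\tau-t)\int_1^y\frac{(x-1)\,dx}{(x+t)(x+\tau)}.\tag{10}$$

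Put $M=N^5$.

**PROPOSITION 5.** *Let $N^{-3}\le t\le t_2$ and $w\ge1$. Proposition 4 applies with $k=\beta(1+\tau)$ and $\eta=\Lambda^{-2}$, and gives $|P'|\le M$, on each of the following sets:*

*(i) $|\tau-t|<\Lambda^{-4}t$;*

*(ii) $|\tau|>t/4$, including $\infty$, if $t=t_2$ and $\max y\le C\Lambda$;*

*(iii) $|\tau|<4t$ with $\operatorname{dist}(\tau,(-\infty,0])>N^{-3}$, if $t\le t_1$ is low.*

*Proof.* Comparing integrands in (10) gives $|Y-Z|\le\Lambda^{-3}|Z|$ for all observations, except possibly those with $y<1/100$ in case (iii). Then $|\zeta|\le2\Lambda^{-2}|Z|$. So $\omega\le C/\Lambda$ if $Z\ge0$, and $e^Z(1+Z^2)\omega\le C\Lambda^{-2}$ if $Z<0$. These observations contribute $O(1/\Lambda)$ to each quantity in (9).

For the exceptional observations, $|\ln((y+\tau)/(y+t))|$ is at most $Ct/(y+t)$ if $y\ge10t$, and at most $C\Lambda$ otherwise. Hence $|Y-Z|\le C\Lambda wt/(y+t)$. By Proposition 2, they contribute at most $C\Lambda\gamma\le C\Lambda^{-7/2}$ to $E|Y-Z|$.

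They also have $\xi Z\le-4$, while $\ln((y+\tau)/(1+\tau))$ has real part at most $\xi Z+\ln5$ and bounded imaginary part. Thus $\operatorname{Re}(Z+\zeta)\le Z/2$, and $e^Z\omega\le e^{Z/2}\min(2,|\zeta|)$. Their contributions to (9) are again $O(1/\Lambda)$.

Finally, $\beta\le CN$ gives $|P'|\le CN^4\le M$. □

Let $r(t)$ be the supremum of the radii $r\le t/2$ such that $P$ extends analytically to $|\tau-t|<r$ with $|P'|\le M$. This function is 1-Lipschitz. The bound $r(t)\ge\Lambda^{-4}t$ is too weak for our purpose, but on flat intervals it improves on average.

**PROPOSITION 6.** *If $I\subset[t_1,t_2]$ is a closed interval of flat points, then $\int_Idt/r(t)\le C\ln\Lambda$.*

*Proof.* We split $I$ at $w=W$, where $W\ge144$ is a large absolute constant.

(a) *The part where $w\ge W$.* Let $0<\rho\le\rho_0$, with $\rho_0$ a small constant. Let $\Omega$ be the disc with centre $(1-\rho)t$ and radius $\rho t/2$. Take $k=\beta(1+\tau)$, $\rho'=\rho t/(1+t)$ and $\eta=\rho'\sqrt\xi$. By (10),

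$$(1+b)(Y-Z)=\frac{\tau-t}{1+t}\,D\,(1+O(\rho)).$$

This number has real part at most $-\rho'D/4$ and modulus at most $2\rho'D$. By (7), $D\ge4\sqrt\xi|Z|$ when $|Z|\ge12\sqrt w$. Hence $\operatorname{Re}\zeta\le12\rho\le1$ for all observations. Using (7) again, we obtain

$$\omega\le C\min(1,|\zeta|)\le C\min(1,\sqrt\xi|Z|),\qquad |Z|\omega\le C\sqrt w\,D.$$

Proposition 3 and the Cauchy–Schwarz inequality give $ED+E_*[(1+|Z|)D]\le C\xi\sqrt T$. All three quantities in (9) are therefore $O(\sqrt\xi)$. We fix $W$ so that they are at most $c_0$.

Thus $r((1-\rho)t)\ge\rho t/2$. If $t^+$ is the right end of $I$, it follows that $r(t)\ge c\min(t,t^+-t)$ on this part of $I$. Together with $r(t)\ge\Lambda^{-4}t$, this bounds its contribution by $C\ln\Lambda$.

(b) *The part where $w\le W$.* Here $t\le100W$, by Proposition 1. The function

$$\mathcal T(w)=1+E[y^w\ln^2y;\ y\ge1]$$

is nondecreasing and log-convex, and $\mathcal T(w(t))\asymp T$. Let $d=d(w)$ be the largest $d\le1/2$ with $\mathcal T(w+d)\le2\mathcal T(w)$. It is nonincreasing in $w$, and it is at least $c/\Lambda$ because $y\le N$.

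Splitting at $\ln y=2/d$ and using (6) gives $\mathcal T(w)\le C/d+e^{-2}\mathcal T(w+d)$. So $dT\le C$. The quantity $Q=e^{Z+d|Z|/W}$ is at most $y^{w+d}$ if $Z\ge0$, and at most $e^{Z/2}$ otherwise. Therefore

$$E[Q(1+Z^2)]\le CT,\qquad E[Q(1+|Z|)]\le C+CdT\le C,$$

where the second bound comes from splitting at $|Z|=1/d$.

Take $k=w$, $\eta=c_1d$ with $c_1\le1/(2W)$, and $\Omega=\{|\tau-t|<\rho t\}$ with $\rho\le1/2$. Then

$$|Y-Z|\le C\rho\min(1,t(R+1)),\qquad e^Z\omega\le C(c_1+\rho)Q.$$

The first two quantities in (9) are $O(c_1+\rho)$. The third is $O(\rho t\,ER/(c_1dT))$, because $Q(1+|Z|)$ is bounded where $Z<0$, and $R\le1\le ER$ elsewhere. Choosing $c_1$ and then $\rho$, we get

$$\frac1{r(t)}\le\frac Ct+\frac{C\,ER}{dT}.$$

By (4), (5) and flatness, $(1+t)\ell_{tw}\ge\xi(ER+(1+t)P')\ge\xi ER/2$. Thus $w'(t)\ge c\,ER/T$, and it remains to bound $\int dw/d(w)$.

Starting from the least value $w_0$ of $w$ on $I$, put $w_{i+1}=w_i+d(w_i)$. Each step has length $1/2$ or doubles $\mathcal T$. Since $T\le C\Lambda$, the range is covered in $O(\ln\Lambda)$ steps. On $[w_i,w_{i+1}]$ we have $d(w)\ge\max(w_{i+1}-w,d(w_{i+1}))$. This step therefore contributes at most $1+\ln(d(w_i)/d(w_{i+1}))$. The logarithms telescope, and the sum is $O(\ln\Lambda)$. □

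### 4.2. Counting the Stationary Points

**THEOREM 1.** *There are absolute constants $C$ and $N_0$ such that, for every complete sample of size $N\ge N_0$ whose observations are not all equal, $L$ has at most*

$$(\ln N)^C\sqrt{N\min\{N,\ \ln(2+1/\Delta)\}}$$

*stationary points.*

*Proof.* For $N^{-3}\le t\le t_2$ with $w(t)\ge1$, define

$$\nu(t)=\ln\frac{eM}{\max\{|P'(\tau)|:|\tau-t|\le r(t)/4\}}.$$

We use three facts.

(A) By Jensen's formula, $P'$ has at most $C\nu(t)$ zeros within distance $r(t)/4$ of $t$.

(B) By the three circles theorem, $|t'-t|\le r(t)/8$ implies $\nu(t')\le2\nu(t)$. By Proposition 6, $\nu$ thus varies by a factor at most $\Lambda^C$ on any interval of flat points in $[t_1,t_2]$.

(C) If $t$ is in the closure of the non-flat points, then $|P'(t)|$ or $|P''(t)|$ is at least $N^{-3}$. Cauchy's estimate and Proposition 5(i) give $\nu(t)\le C\Lambda$.

*Zeros above $t_1$.* Let $\nu^*$ be the supremum of $\nu$ on $\{t\in[t_1,t_2]:w\ge1\}$, or 1 if this set is empty. By (A) and Proposition 5(i), $[t_1,t_2]$ contains at most $\Lambda^C\nu^*$ zeros.

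If there is a zero beyond $t_2$, then $\max y\le C\Lambda$ by Proposition 1, and $w(t_2)\ge t_2/\max y\ge1$. Proposition 5(ii) and Jensen's formula in the variable $1/\tau$ bound the number of such zeros by $C\nu^*$.

*Zeros below $t_1$.* Of two consecutive zeros of $P'$, one is low. If $(0,t_1]$ has no low point, it therefore has at most one zero. Otherwise let $t_a\le t_b$ be its extreme low points. At most two zeros in $(0,t_1]$ lie outside $[t_a,t_b]$. Let $z_1^2,\dots,z_n^2$ be those inside, with $z_i>0$, and put $z_a=\sqrt{t_a}$, $z_b=\sqrt{t_b}$. By (C) and Proposition 2,

$$\nu(t_a)\le C\Lambda,\qquad 1/z_a\le CN\sqrt\Lambda.$$

Let $\mathcal D$ be the open disc with diameter $[z_a/2,2z_b]$. Since $|z^2+x|\ge(\operatorname{Re}z)^2$ for $x\ge0$, squaring maps $\mathcal D$ into the set of Proposition 5(iii) for $t=t_b$. So $h(z)=\ln(eM/|P'(z^2)|)$ is positive and superharmonic on $\mathcal D$, and

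$$h(z)\ge\sum_iG(z,z_i).$$

Here $G$ is the Green function of $\mathcal D$. It satisfies $G(z,z')\ge\frac12\ln(1+dd'/|z-z'|^2)$, where $d,d'$ are the distances of $z,z'$ to the boundary.

Evaluate $h$ at the points that define $\nu(t_a)$ and $\nu(t_b)$. They lie within $z_a/8$ of $z_a$ and within $z_b/8$ of $z_b$, respectively. We obtain

$$\sum_i z_a/z_i\le C\nu(t_a),\qquad \sum_i z_i/z_b\le C\nu(t_b).$$

Also $r(t_b)=t_b/2$, so $h\ge\nu(t_b)$ on $|z-z_b|\le z_b/20$. The minimum principle gives $h\ge c\,\nu(t_b)\min(1,G(\cdot,z_b))$, and hence $\nu(t_a)\ge c\,\nu(t_b)z_a/z_b$. With the Cauchy–Schwarz inequality and $z_b\le1$, these estimates yield

$$n^2\le C\Lambda\,\nu(t_b)/z_a,\qquad \nu(t_b)\le C\Lambda/z_a.\tag{11}$$

The total number of zeros is at most $n+2+\Lambda^C\nu^*$. Three cases remain.

(i) *Some point of $[t_1,t_2]$ is not flat.* Every maximal flat interval then has an endpoint to which (C) applies. By (B), $\nu^*\le\Lambda^C$. Either $t_b=t_1$ or (C) applies to $t_b$, so also $\nu(t_b)\le\Lambda^C$. By (11), $n\le\Lambda^C\sqrt N$.

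(ii) *All of $[t_1,t_2]$ is flat, and $w(t_1)\ge2$.* Now $t_b=t_1$ and $\nu^*\le\Lambda^C\nu(t_b)$. Proposition 5(iii) gives $w(t_a)\ge3/2$, so $1/z_a\le C\sqrt N$ by Proposition 2. By (11), both $\nu^*$ and $n$ are at most $\Lambda^C\sqrt N$.

(iii) *All of $[t_1,t_2]$ is flat, and $w(t_1)<2$.* Again $t_b=t_1$, and (B) and (11) give $\nu^*\le\Lambda^CN$. By (B), $|P'|\le eM\exp(-\nu^*/\Lambda^C)$ on $[t_1,t_2]$.

As $t_2$ is flat, Propositions 1 and 5(ii) apply, and $r(t_2)=t_2/2$. The two constants theorem gives $|P'|\le eMe^{-c\nu(t_2)}$ on $|\tau|=t_2$. Since $P$ is analytic at infinity, this bound holds for $t\ge t_2$ with the extra factor $(t_2/t)^2$.

Integrating over $t\ge t_1$, we obtain $\Delta\le N^7\exp(-\nu^*/\Lambda^C)$. Hence

$$\nu^*\le\Lambda^C\min\{N,\ln(2+1/\Delta)\}.$$

Since $n^2\le\Lambda^CN\nu^*$ by (11), the result follows. □

## 5. Samples with Many Estimators

**THEOREM 2.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $m\ge1$, and let $k_1,\dots,k_m$ be positive integers with $\sum k_i\le c\sqrt N$. Then there is a sample of $N$ distinct positive observations for which:*

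*(i) $L^{**}$ has exactly $m$ global maximizers $u_1,\dots,u_m$ on $(-\infty,x_{\min}]$;*

*(ii) $0<u_i<x_{\min}$, $\hat w(u_i)>1$, and $L^{**}-L^{**}(u_i)$ has a zero of order exactly $2k_i$ at $u_i$;*

*(iii) $\Delta\ge cN$.*

The sample is a discretized perturbation of the arcsine distribution, selected by Brouwer's theorem. From Sections 3 and 4 we use only the monotonicity of $w(t)$, and their notation is now released.

The proof has three constants, chosen in this order: a large $M_0$, a small $z_0$ and a much smaller $\sigma$. Then $N$ is taken large. Constants written $c$, $C$ or $O(\cdot)$ within the proof do not depend on these choices. Put

$$n=2\sum k_i,\qquad \delta=N^{-1/2},\qquad \alpha=n\delta,$$

and assume that $\alpha\le\sigma^3$.

### 5.1. A Family of Samples

For $\operatorname{Re}z\ge0$ let

$$t=\frac{z^2}{1-z^2},\qquad \hat z=z+\delta,\qquad b=\frac{z-\delta}{z+\delta}.$$

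Let $\Omega=\{|b|\le\varrho\}$, where $\varrho=(z_0-\delta)/(z_0+\delta)$. In the $z$-plane this is the disc with diameter $[z_-,z_0]$, where $z_-=1/(Nz_0)$. For small $\sigma$ we have $\varrho^{-2n}\le2$.

Choose distinct real numbers $b_i$ near 0 and put

$$B=\prod_{i=1}^m\Big(\frac{b-b_i}{1-b_i}\Big)^{2k_i}.$$

As the $b_i$ tend to 0, $B$ tends to $b^n$. So we may assume that $|B|\le2$ and $|dB/db|\le2n$ on $|b|\le1$, and that $|B|\ge1/2$ on $\partial\Omega$.

**PROPOSITION 7.** *If the $b_i$ are close enough to 0, there is a linear map $\mathcal I$ from analytic functions on $\Omega$ to polynomials in $b$ of degree below $2n$, preserving real coefficients, such that $(g-\mathcal Ig)/B$ is analytic and*

$$\max_{|b|\le1}|\mathcal Ig|\le7\max_\Omega|g|.$$

*Proof.* Let $F_j$ be the mean of the first $j$ partial sums of the Taylor series of $g$ in $b$. The de la Vallée Poussin mean $Vg=2F_{2n}-F_n$ has degree below $2n$ and agrees with $g$ through order $n$. It is bounded by $3\max_\Omega|g|$ on $|b|=\varrho$ [11], and hence by $6\max_\Omega|g|$ on $|b|=1$.

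Add to it the Hermite interpolant of $g-Vg$ at the zeros of $B$. By Hermite's integral formula, this correction depends continuously on the $b_i$ in operator norm. It vanishes when all $b_i=0$. □

Let $\mathcal K$ be the compact convex set of real triples $(a,p,q)$ such that $|a|\le\sigma^2$, $0.25\le p\le0.3$, and $q$ is a polynomial of degree below $2n$ with $|q|\le M_0$ on the unit disc. Put $H=(1+\hat z/\sigma)^{-3}$, $\psi=\hat z(1-B)$ and

$$f(z)=aH(2-H)+p\,\big(\hat zH+(1-H)\psi\big)+\psi^2q(b).$$

Equivalently,

$$f-a-p\hat z=-a(1-H)^2-p\hat z(1-H)B+\hat z^2(1-B)^2q.\tag{12}$$

We claim that, for $\operatorname{Re}z\ge0$,

$$|1+z|^2|f'(z)|\le1,\qquad |f(z)|\le C\sigma|1+z/\sigma|^{-2}+C\sigma^3.\tag{13}$$

Indeed, $\hat z=2\delta/(1-b)$, so $\psi$ is a polynomial in $b$ of degree below $n$. Also $|db/dz|=2\delta/|\hat z|^2$. The bounds on $B$ and Bernstein's inequality give

$$|\psi|\le4\min(|\hat z|,\alpha),\qquad \Big|\frac{d\psi}{dz}\Big|\le8\min\Big(\frac\alpha{|\hat z|},\frac{\alpha^2}{|\hat z|^2}\Big),\qquad \Big|\frac{dq}{dz}\Big|\le\frac{4M_0\alpha}{|\hat z|^2}.$$

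Moreover $|1-H|\le\min(2,3|\hat z|/\sigma)$. With $x=\hat z/\sigma$, we have $(\hat zH)'=(1-2x)(1+x)^{-4}$ and $|1+z|\le|1+x|$. Thus $p\hat zH$ contributes at most $0.6$ to $|1+z|^2|f'|$. The other terms contribute $O(\sigma+\alpha/\sigma+M_0\alpha)$. This proves the first bound in (13), and the second follows from the same estimates.

Define, for $0\le\theta\le\pi/2$,

$$F(\theta)=\frac1\pi\big(2\theta+\operatorname{Im}f(i\tan\theta)\big).$$

By (13), $F$ is a distribution function with density between $1/\pi$ and $3/\pi$. Divide $[0,\pi/2]$ into $N$ intervals of $F$-mass $1/N$, and let $\theta_j$ be the $F$-centroid of the $j$th one. Our sample is

$$y_j=\sin^2\theta_j,\qquad x_j=1+y_j,\qquad\text{with }u=1-t.$$

It depends continuously on $(a,p,q)$, and $y_j\asymp(j/N)^2$. Write $\bar y=Ey$.

**PROPOSITION 8.** *On $\Omega$,*

$$E\ln(y+t)=-\ln4+2z+f(z)-f(1)+O(|\hat z|^2).\tag{14}$$

*The averages of $y$, $y\ln y$ and $y\ln^2y$ differ by $O(\sigma^{5/2})$ from their values under the arcsine distribution on $[0,1]$.*

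*Proof.* With $s=\tan\theta$ we have

$$\sin^2\theta+t=\frac{s^2+z^2}{(1+s^2)(1-z^2)}.$$

The uniform part of $F$ contributes $\ln\frac{1+z}{4(1-z)}$ to $\int\ln(\sin^2\theta+t)\,dF$. By integration by parts and Cauchy's formula, the other part contributes

$$-\frac1\pi\int_0^\infty\operatorname{Im}f(is)\Big(\frac{2s}{s^2+z^2}-\frac{2s}{s^2+1}\Big)ds=f(z)-f(1).$$

The second $\theta$-derivative of $\ln(\sin^2\theta+t)$ has modulus at most

$$C\sum_\pm\big(\operatorname{Re}z+|\theta\pm\arctan\operatorname{Im}z|\big)^{-2}.$$

The intervals have length of order $1/N$, and the centroid rule is exact for linear functions. As $\operatorname{Re}z\ge1/N$, the discretization error is at most $C/(N^2\operatorname{Re}z)\le C/N$. Since $|\hat z|^2\ge|z|^2+1/N$, (14) follows.

The three functions in the second claim have $\theta$-derivative $O(\sqrt\theta)$. Their averages thus differ from the arcsine values by at most $C/N+C\int|f(i\tan\theta)|\sqrt\theta\,d\theta$. By (13), this is $O(\sigma^{5/2})$. □

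### 5.2. Proof of Theorem 2

*Step 1. The profile near $w=1$.* Put

$$G(t,\omega)=\ln\frac{E(y+t)^{1+\omega}}{(1+\omega)(\bar y+t)},\qquad \kappa=G_{\omega\omega}(0,0),$$

so that

$$\ell(t,1+\omega)=-\ln(\bar y+t)+\omega E\ln(y+t)-G(t,\omega).$$

The arcsine moment of order $w$ is $\Gamma(w+\frac12)/(\sqrt\pi\,\Gamma(w+1))$. By Proposition 8, up to errors $O(\sigma^{5/2})$,

$$\bar y=\tfrac12,\qquad G_\omega(0,0)=-\ln4,\qquad \kappa=\pi^2/3-2.$$

For complex $|\omega|\le1/4$ and $z\in\Omega$ we have $|(y+t)^{1+\omega}-y^{1+\omega}|\le C|t|y^{-1/4}$. Also $Ey^{-1/4}\le C$. Hence $G$ is analytic and bounded for $|\omega|\le c$, and $G(t,\omega)=G(0,\omega)+O(|t|)$.

For small $\mu$, the equation $G_\omega(t,\omega)=G_\omega(t,0)+\mu$ therefore has an analytic solution $\omega=(\mu/\kappa)(1+O(|\mu|+|t|))$. At this solution, $\omega(G_\omega(t,0)+\mu)-G(t,\omega)$ vanishes for $\mu=0$ and has $\mu$-derivative $\omega$. It can thus be written $\chi^2/(2\kappa)$, with

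$$\chi(t,\mu)=\mu\,\big(1+O(|\mu|+|t|)\big)$$

analytic. For real $z\in\Omega$ and $\mu=E\ln(y+t)-G_\omega(t,0)$, we obtain

$$P(t)=-\ln(\bar y+t)+\frac{\chi^2}{2\kappa},\qquad \operatorname{sign}(w(t)-1)=\operatorname{sign}\chi.\tag{15}$$

Our target for the maximum is $P^*=-\ln(\bar y-2y_1)$. It exceeds $-\ln(\bar y+t)$ for all $t\ge-y_1$. The corresponding value of $\chi$ is

$$\chi^*=\Big(2\kappa\ln\frac{\bar y+t}{\bar y-2y_1}\Big)^{1/2}=\sqrt{\frac{2\kappa}{\bar y}}\;z\,\Big(1+O\big(|z|^2+y_1/|z|^2\big)\Big).$$

On $\Omega$ the relative error is $O(z_0^2)$, so this branch is analytic. The absolute error is $O(|\hat z|^2)$. For real $z\in\Omega$ we have $0<\chi^*\le3z$.

*Step 2. A fixed point.* Define

$$\tilde a=\ln4+f(1)+G_\omega(0,0)-p\delta,\qquad \tilde p=\sqrt{2\kappa/\bar y}-2.$$

Then $\tilde a=O(\sigma^{5/2})$ and $\tilde p=0.271\ldots+O(\sigma^{5/2})$. By (14),

$$\tilde\mu:=E\ln(y+t)-G_\omega(t,0)+\tilde a-a=(2+p)z+(f-a-p\hat z)+O(|\hat z|^2).$$

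In (12) we have $|a(1-H)^2|\le9|\hat z|^2$ and $|\psi^2q|\le16M_0\alpha|\hat z|\le|\hat z|$. Hence $\tilde\mu=O(|\hat z|)$, and $\chi(t,\tilde\mu)=\tilde\mu+O(|\hat z|^2)$. Consequently

$$\chi(t,\tilde\mu)-\chi^*=(p-\tilde p)z-p\hat z(1-H)B+\hat z^2\big[(1-B)^2q+g\big],\tag{16}$$

where $g$ is analytic on $\Omega$, real on the real axis, and bounded by an absolute constant $C_1$.

Take $M_0=7C_1$. Then $(a,p,q)\mapsto(\tilde a,\tilde p,-\mathcal Ig)$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point, and we take the corresponding sample.

*Step 3. The range $t\le t(z_0)$.* At the fixed point, $\tilde\mu$ is the value of $\mu$ used in (15). The bracket in (16) equals $g-\mathcal Ig+B(B-2)q$. Its quotient by $B$ is analytic. Since $|B|\ge1/2$ on $\partial\Omega$, the quotient is bounded by an absolute constant $C_2$.

For real $z$ we have $1-H\ge\hat z/(\sigma+\hat z)$. If $z_0$ and $\sigma$ are small, it follows that on $[z_-,z_0]$

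$$\chi-\chi^*=-\hat z^2BJ,\qquad J\ge\frac1{4(\sigma+\hat z)}-C_2\ge\frac1{8(\sigma+\hat z)},\tag{17}$$

with $J$ analytic. As $B\ge0$, we have $\chi\le\chi^*$, with equality exactly at the $m$ zeros of $B$.

Where $\chi\le0$, the constraint $w\ge1$ is active, and the constrained profile is $-\ln(\bar y+t)<P^*$. Where $\chi>0$, it equals $P$, and

$$P-P^*=(\chi-\chi^*)(\chi+\chi^*)/(2\kappa)\le0.$$

Equality holds exactly at the zeros of $B$, with multiplicities $2k_i$. At these points $w>1$ and $0<u<1$.

At $z=z_-$, (17) gives $\chi\le3/(Nz_0)-1/(32\sigma N)$, which is negative when $\sigma<z_0/100$. Since $w(t)$ is increasing, the constraint is active for all smaller $t$. The constrained profile is therefore below $P^*$ there as well.

*Step 4. The range $t\ge t(z_0)$.* Put $\rho=(1-z)/(1+z)\in(0,1)$, so that $\sin^2\theta+t=|1-\rho e^{2i\theta}|^2/(4\rho)$. For the arcsine distribution, Parseval's identity gives

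$$\ell(t,w)=\ln(4w\rho)-\ln\sum_{j\ge0}\binom wj^2\rho^{2j}<\ln2.$$

Indeed $1+w^2\rho^2\ge2w\rho$, and in the case of equality the term $j=2$ is positive.

To include $t=\infty$, put $\epsilon=1/t$, $\beta=w/t$ and $\phi=\ln(1+\epsilon y)/\epsilon$, with $\phi=y$ at $\epsilon=0$. Then

$$\ell=\ln\beta-\ln Ee^{\beta\phi}+(\beta-\epsilon)E\phi.$$

At $\epsilon=0$ the arcsine value is again below $\ln2$, since $Ee^{\beta(y-1/2)}>1+\beta^2/16\ge\beta/2$.

As $\sigma\to0$, our samples converge weakly to the arcsine distribution, uniformly in the remaining choices. So $\ell$ converges uniformly on compact subsets of $\{\epsilon\ge0,\beta>0\}$. All these functions are strictly concave in $\beta$, and the limit tends to $-\infty$ at both ends. Hence the maxima and maximizers converge uniformly for $0\le\epsilon\le1/t(z_0)$. As $P^*\to\ln2$, we get $P<P^*$ on $t\ge t(z_0)$ for small $\sigma$. This proves (i) and (ii).

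Finally, the arcsine profile is analytic on $(0,\infty)$, is below $\ln2$, and is at least $-\ln(\frac12+t)$. It is therefore not constant, and it takes different values at two fixed points $t,t'>2$. At these points our samples have $w>2$, since $w(t)\ge t$ for observations in $[0,1]$, by (3). The convergence just proved gives (iii). □

Taking all $k_i=1$ and applying Theorem 1, we obtain the following.

**COROLLARY 1.** *For large $N$, among complete samples of size $N$ with $\Delta\ge1/N$, the largest numbers of global maximizers, of local maximizers and of stationary points all lie between $c\sqrt N$ and $\sqrt N(\ln N)^C$.*

Here we have used that every local maximizer, apart from the one at $u=x_{\min}$, is a stationary point. This holds because $L$ is strictly increasing in $u$ when $w=1$.

## 6. Consequences for Algorithm MLEW

Algorithm MLEW [3] maintains a partition of the range of $u\ge0$ on which $\hat w>1$, and splits one interval per iteration. On an interval $[a,b]$ it computes slope bounds $K^L,K^U$ and the *peak*, that is, the maximum of

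$$\min\{L^{**}(a)+K^U(u-a),\ L^{**}(b)+K^L(u-b)\}.$$

An interval is discarded if $K^L>0$, if $K^U<0$, or if its peak does not exceed the best value found. The first stopping rule requires all peaks to be within $\varepsilon/2$ of that value. The second requires the union of the remaining intervals to have diameter at most $\varepsilon_u$.

We assume exact evaluations and the following property.

(H) For all $u,u'\in[a,b]$, the interval $[K^L,K^U]$ contains

$$\frac{\hat w(u)}{\hat v(u)}\sum_j(x_j-u)^{\hat w(u)-1}-(\hat w(u)-1)\sum_j\frac1{x_j-u'}.$$

The natural interval extension of the expression for $\partial L/\partial u$ in [3] has this property, because it encloses the two sums separately.

**THEOREM 3.** *Let $N\ge N_0$, and let $k$ be an integer with $2\le k\le c\sqrt N$. There is a sample of size $N$ with a unique maximum likelihood estimator on which, under (H) and for small tolerances, MLEW needs at least*

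$$c'\varepsilon^{-\frac12+\frac1{2k}}\qquad\text{and}\qquad c'\varepsilon_u^{\,1-k}$$

*iterations with the first and second stopping rules, respectively. The constant $c'>0$ depends on the sample.*

*Proof.* Apply Theorem 2 with $m=1$ and $k_1=k$. In this proof constants may depend on the sample. On $I_h=[u_1-h,u_1+h]$, for small $h$, we have $L^{**}\ge L^{**}(u_1)-Ch^{2k}$ and $|dL^{**}/du|\le Ch^{2k-1}$.

Suppose that an interval of the partition meets $I_h$ in $[a',b']$, of length $\lambda\ge Ah^k$, where $A$ is a large constant. Since $\hat w(u_1)>1$, (H) gives

$$\min(K^U,-K^L)\ge c\lambda-Ch^{2k-1}\ge c\lambda/2.$$

The two bounding lines lie above $L^{**}$ at $a'$ and $b'$, respectively. At the midpoint of $[a',b']$, both are therefore at least

$$L^{**}(u_1)-Ch^{2k}+c\lambda^2/4\ \ge\ L^{**}(u_1)+h^{2k}.$$

Such an interval cannot be discarded. It also prevents the first rule from applying when $\varepsilon=h^{2k}$.

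For the first rule, take $h=\varepsilon^{1/(2k)}$. At termination every interval meets $I_h$ in length less than $Ah^k$. For the second rule, take $h=\varepsilon_u$. Discarded intervals must then cover at least half of $I_h$. In both cases the final partition has at least $h^{1-k}/A$ intervals. □

In conclusion, the uniqueness assumed by the second stopping rule can fail by a factor of order $\sqrt N$. Even when it holds, the rule can require a number of iterations of order $\varepsilon_u^{-c\sqrt N}$ under (H). These are worst-case results. Our sample sizes are large, and the maximizers constructed are close together, with shapes near 1. By Theorem 1, samples with $N^{1/2+\eta}$ stationary points, for fixed $\eta>0$, would need $\Delta\le\exp(-N^{2\eta-o(1)})$. We have not determined whether such complete samples exist.
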